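\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{theorem}
\theorembodyfont{\rmfamily}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Completeness of Higher-Order Allan Variances:
When Stability Curves Determine the Covariance of a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{%
\begin{abstract}
This paper asks when higher-order Allan variances, known exactly at every time and every averaging time, determine the second moments of a clock up to the polynomial drift that the differences remove.
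The clock may be any mean-square continuous process, with no model and no stationarity assumed.
There are three main results.
First, a family of variances has this property if and only if certain Dirichlet polynomials have no common zero in the right half-plane, apart from finitely many forced ones.
Second, for every order $N\geq 2$, the least number of variances of finite weighted sums of readings that has this property is exactly two.
The Allan and Hadamard variances form such a pair for $N=2$.
For $N\geq 3$, the higher-order Allan variances of orders $N,\ldots,2N-2$ suffice.
In both cases, their time independence is equivalent to weak stationarity of the $N$th differences.
Third, a single order cannot identify the standard clock model.
For $N\geq n\geq 2$, the $N$th order Allan variance of the $n$th order model is also that of a perfectly predictable Gaussian clock and, on any bounded interval, that of a Gaussian clock whose $N$th differences are not stationary.
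\end{abstract}
}

\maketitle

\section{Introduction}

The noise of an atomic clock is almost always reported as a stability curve, that is, the mean square of a difference of its readings plotted against the averaging time.
Second differences give the Allan variance, third differences give the Hadamard variance, and higher differences remove higher-order drift \cite{lindsey,zucca}.
Ishizaki, Ichimura, Kawaguchi, Yano, and Hanado \cite{ishizaki} computed this higher-order Allan variance for the standard clock model of order $n$.
They showed that, within this model, the variance of order $N$ is time independent exactly when $N\geq n$.

In practice, such results are used backwards.
A curve that does not change with time is taken as evidence of stationarity, a curve of the predicted shape is taken as evidence for the model, and the model is then used for prediction.
These inferences need a converse theorem that does not presuppose the model.

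For first differences the converse is a classical consequence of polarization \cite{vns}, but first differences do not remove a frequency offset.
Beyond first differences, the closest result is negative.
Greenhall \cite{greenhall} proved that the Allan variance does not determine the spectrum of a process with stationary second differences, and he described the log-periodic ambiguity completely.
Identifiability has since been studied within parametric models \cite{guerrier}.
The Allan variance has also been computed for nonstationary processes and used to detect nonstationarity \cite{galleani,xu}.
In geostatistics, the same quantities are called generalized variograms and are studied under stationarity of the differences \cite{matheron,chiles}.
We know of no earlier result that decides which families of these variances determine a general process.

The first contribution is such a result.
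Following \cite{ishizaki}, we consider the variance of an arbitrary weighted sum of finitely many readings.
We call a family of these variances \emph{complete} if it determines the second moments of every mean-square continuous process up to the polynomial drift that the sums remove.
Theorem~\ref{thm:crit} gives a necessary and sufficient condition for completeness in terms of the common zeros of explicit Dirichlet polynomials.

The second contribution is to find complete families.
Theorem~\ref{thm:two} shows that, at every order $N\geq 2$, one variance is never enough and two suitably chosen variances are enough.
Theorem~\ref{thm:orders} treats the higher-order Allan variances themselves.
The Allan and Hadamard variances are complete together, and so are the orders $N,\ldots,2N-2$ for $N\geq 3$.
Thus the Hadamard variance removes all of the ambiguity found by Greenhall, as well as every nonstationary ambiguity.
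We obtain the completeness of an \emph{arbitrary} pair of orders only under Schanuel's conjecture.
No other statement in the paper is conditional.
Theorem~\ref{thm:sampled} is a version for sampled clocks with stationary differences.

The third contribution shows that a single order can miss basic properties of a clock.
Let $N\geq n\geq 2$.
Theorem~\ref{thm:pred} constructs a Gaussian clock that has exactly the $N$th order Allan variance of the standard $n$th order model, although its future can be predicted from its infinite past without error.
Theorem~\ref{thm:nonstat} constructs another clock with that same time-independent variance whose $N$th differences are not stationary.
It does so on any bounded interval, and on the whole line if $N=n=2$.

Section~\ref{sec:model} describes the clocks and their variances.
Section~\ref{sec:crit} proves the criterion, and Section~\ref{sec:fam} applies it.
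Section~\ref{sec:amb} constructs the two clocks and gives an example.
Section~\ref{sec:conc} lists what remains open.

\medskip
\noindent\textbf{Notation}~
The unit mass at $t$ is $\delta_t$.
For an open interval $I$, the space $\cM_N(I)$ consists of the finitely supported real measures on $I$ that annihilate all polynomials of degree less than $N$.
For such measures, a process $y$, and a kernel $R$, we write
\begin{gather*}
y(\mu):=\int y\,d\mu,\qquad
\hat\mu(\omega):=\int e^{i\omega t}d\mu(t),\\
R(\mu,\nu):=\iint R(t,u)\,d\mu(t)\,d\nu(u).
\end{gather*}
The difference operator is $\triangle_\tau f(t):=f(t+\tau)-f(t)$.
The letter $C$ denotes a positive constant that may change from line to line.

\section{Description of Clocks and Variances}\label{sec:model}

\subsection{General Clocks}

A \emph{clock} on an open interval $I$ is a real, mean-square continuous process $y$ on $I$, which represents the reading deviation from ideal time.
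Its \emph{kernel} is $\E[y(t)y(u)]$.

An \emph{aggregation of order $N\geq 1$} is a measure
\[
w=\sum_{j=0}^m\alpha_j\delta_{p_j},\qquad p_0<\cdots<p_m,\quad \alpha_j\neq 0,
\]
that lies in $\cM_N(\R)$ but not in $\cM_{N+1}(\R)$.
Its \emph{variance} is
\[
V_w(\tau;t):=\E\bigl[y(w_{t,\tau})^2\bigr],\qquad
w_{t,\tau}:=\sum_{j=0}^m\alpha_j\delta_{t+p_j\tau},
\]
defined whenever $\tau>0$ and $w_{t,\tau}$ is supported in $I$.
The choice $p_j=j$ and $\alpha_j=(-1)^{N-j}\binom Nj$ gives, up to normalization, the higher-order Allan variance of \cite{ishizaki}, namely
\[
\sigma_N^2(\tau;t):=
\frac{\E\bigl[\{\triangle_\tau^Ny(t)\}^2\bigr]}{\binom{2N-2}{N-1}\tau^2}.
\]
The Allan variance is $\sigma_2^2$ and the Hadamard variance is $\sigma_3^2$.

\subsection{Standard Model}

The standard model of order $n$ \cite{ishizaki,zucca} is
\begin{equation}\label{eq:std}
y(t)=\sum_{i=1}^n\frac{1}{(i-1)!}
\Bigl(c_it^{i-1}+q_i\int_0^t(t-v)^{i-1}dW_i(v)\Bigr),
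\end{equation}
where the $W_i$ are independent two-sided Wiener processes and all $q_i$ are nonzero.
For $\mu\in\cM_n(\R)$, Plancherel's theorem shows that $\E[y(\mu)^2]$ equals
\begin{equation}\label{eq:S}
\|\mu\|_S^2:=\frac1{2\pi}\int_\R|\hat\mu|^2S\,d\omega,\qquad
S(\omega):=\sum_{i=1}^n\frac{q_i^2}{\omega^{2i}}.
\end{equation}

We shall build other clocks as follows.
Fix distinct $t_1,\ldots,t_n\in I$, let $\ell_1,\ldots,\ell_n$ be the corresponding Lagrange polynomials, and put
\begin{equation}\label{eq:et}
\nu_t:=\delta_t-\sum_{i=1}^n\ell_i(t)\delta_{t_i}\in\cM_n(I).
\end{equation}
Let $Q$ be a symmetric bilinear form on $\cM_n(I)$ such that
\begin{equation}\label{eq:Q}
0\leq Q(\mu,\mu)\leq C\|\mu\|_S^2 .
\end{equation}
The centered Gaussian process $\tilde y$ with covariance $Q(\nu_t,\nu_u)$ is mean-square continuous by \eqref{eq:Q}.
Since $\int\nu_t\,d\mu(t)=\mu$ for $\mu\in\cM_n(I)$, it satisfies $\E[\tilde y(\mu)^2]=Q(\mu,\mu)$.
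We say that $\tilde y$ \emph{realizes} $Q$.

\section{Completeness Criterion}\label{sec:crit}

\subsection{Formulation}

A kernel $R$ on $I$ is \emph{$N$-null} if $R(\mu,\nu)=0$ for all $\mu,\nu\in\cM_N(I)$.
Sums of terms $t^ig(u)$ and $u^ig(t)$ with $i<N$ are $N$-null, and so are pointwise limits of $N$-null kernels.
Taking limits of difference quotients shows that an $N$-null kernel satisfies
\begin{equation}\label{eq:nulltest}
\partial_t^N\partial_u^NR=0
\end{equation}
on any open set where it is smooth.

\begin{definition}
Two clocks are \emph{$N$-equivalent} if the difference of their kernels is $N$-null.
A clock $y$ is \emph{$N$-stationary} if, for every $a$, it is $N$-equivalent to $y(\cdot+a)$ on their common interval.
A family $\cF$ of aggregations with least order $N$ is \emph{complete} if, on every open interval, any two clocks having the same function $V_w$ for each $w\in\cF$ are $N$-equivalent.
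\end{definition}

Thus $N$-stationarity is weak stationarity of the differences of order $N$.
Two centered Gaussian clocks are $N$-equivalent exactly when they have the same law after subtraction of their interpolating polynomials at $N$ fixed times.
Since $N$-equivalent clocks share all variances of order at least $N$, completeness is the most that can be asked of $\cF$.

The \emph{symbol} of an aggregation $w$ is the Dirichlet polynomial
\[
D_w(s):=\sum_{j<k}\alpha_j\alpha_k(p_k-p_j)^s,\qquad s\in\mathbb C.
\]
It is not identically zero, because the largest distance occurs only once.
The symbol belonging to $\sigma_N^2$ is
\begin{equation}\label{eq:DN}
D_N(s):=\sum_{d=1}^N(-1)^d\binom{2N}{N+d}d^s.
\end{equation}

\begin{lemma}\label{lem:symbol}
Let $w$ be an aggregation of order $N$.

(a) For $0<\re s<2N$, we have
\begin{gather}
D_w(s)=-\frac1\pi\Gamma(1+s)\sin\Bigl(\frac{\pi s}2\Bigr)J_w(s),\label{eq:mellin}\\
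J_w(s):=\int_0^\infty|\hat w(\omega)|^2\omega^{-1-s}d\omega.\notag
\end{gather}
The real zeros of $D_w$ in $(0,2N)$ are $2,4,\ldots,2N-2$, and they are simple.
The symbol $D_N$ has no other real zeros.

(b) Given $\eta>0$ and a vertical strip of finite width, there is $c>0$ such that every point of the strip is the center of a circle of radius less than $\eta$ on which $|D_w|\geq c$.

(c) If $N\geq 2$, there is $L_0$ such that, for every real $T$, the symbol $D_w$ has a nonreal zero $s$ with $|\re s-2|<1/2$ and $|s-2-iT|\leq L_0$.
\end{lemma}

\begin{IEEEproof}
(a) Since the weights sum to zero,
\begin{equation}\label{eq:what}
|\hat w(\omega)|^2=-2\sum_{j<k}\alpha_j\alpha_k\{1-\cos(p_k-p_j)\omega\}.
\end{equation}
For $0<\re s<2$, identity \eqref{eq:mellin} follows from the classical integral
\[
\int_0^\infty\frac{1-\cos\omega}{\omega^{1+s}}d\omega
=\frac{\pi}{2\Gamma(1+s)\sin(\pi s/2)}.
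\]
It extends to $0<\re s<2N$ by analyticity, since $|\hat w|^2=O(\omega^{2N})$ at the origin.
As $J_w$ is positive for real $s$, the real zeros in this range are those of the sine.
The sum \eqref{eq:DN} has $N$ terms, so it has at most $N-1$ real zeros by Rolle's theorem.

(b) Collect terms to write $D_w(s)=\sum_db_dd^s$ with distinct $d$.
As $s_0$ ranges over the strip, the coefficient vector $(b_dd^{s_0})_d$ of $z\mapsto D_w(s_0+z)$ stays in a compact set that does not contain zero.
Each vector in this set defines a nonzero entire function, which has no zero on some circle $|z|=r<\eta$.
The same circle works, with a uniform lower bound, for all nearby vectors.
A finite cover proves the claim.

(c) We have $D_w(2)=0$.
Choose $r<1/2$ such that $D_w$ has no zero on $|s-2|=r$.
By Bohr's theorem on almost periods, for every $\epsilon>0$ the set of $T'$ such that $|d^{iT'}-1|<\epsilon$ for all $d$ has bounded gaps.
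If $\epsilon$ is small, Rouch\'e's theorem gives a zero in $|s-2-iT'|<r$ for each such $T'$.
This zero is nonreal if $|T'|>1$.
\end{IEEEproof}
\medskip

\subsection{Analysis}

By Lemma~\ref{lem:symbol}(a), all symbols of a family with least order $N$ vanish at $2,4,\ldots,2N-2$.
The next theorem shows that any further common zero in the right half-plane destroys completeness, and that nothing else does.
The Mellin transform argument in its proof is adapted from the method used for boundary value problems near corners \cite{kondratev}.

\begin{theorem}\label{thm:crit}
A family $\cF$ of aggregations with least order $N$ is complete if and only if the symbols $D_w$, $w\in\cF$, have no common zero with $\re s>0$ other than $2,4,\ldots,2N-2$.
\end{theorem}

\begin{IEEEproof}
We begin with necessity.
Let $s$ be another common zero with $\re s>0$, and put $K(h):=\re|h|^s$ and $K(0):=0$.
The kernel $R(t,u)=K(t-u)$ satisfies
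\[
R(w_{t,\tau},w_{t,\tau})=2\re\{\tau^sD_w(s)\}=0,\qquad w\in\cF.
\]
By Lemma~\ref{lem:symbol}(a), we have $s\notin\{1,\ldots,2N-1\}$.
Hence $K^{(2N)}$ does not vanish identically on any interval of positive numbers.
By \eqref{eq:nulltest}, $R$ is not $N$-null on any interval.

Multiply $K$ by a smooth, even, compactly supported function equal to one on $[-1,1]$.
The Fourier transform of the product is real, even, and $O((1+|\omega|)^{-1-\re s})$, so it is integrable.
Its positive and negative parts are the spectral densities of two stationary Gaussian clocks.
On $(0,1)$, their kernels differ by $R$.
Thus $\cF$ is not complete.

For sufficiency, let $R$ be a continuous symmetric kernel on $I$ such that
\begin{equation}\label{eq:zero}
R(w_{t,\tau},w_{t,\tau})=0
\end{equation}
for all $w\in\cF$ and all admissible $t,\tau$.
We must show that $R$ is $N$-null.
Subtracting an $N$-null kernel preserves \eqref{eq:zero}.
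Fix $w_0\in\cF$ of order $N$.

\emph{Step 1: smoothing.}
Let $I'$ be an open interval with compact closure in $I$.
For a smooth function $\psi$ supported near $(1,0)$, define on $I'\times I'$
\[
R_\psi(t,u):=\iint\psi(\lambda,b)R(\lambda t+b,\lambda u+b)\,d\lambda\,db .
\]
This kernel satisfies \eqref{eq:zero}, and it tends to $R$ as $\psi$ runs through an approximate identity.
It therefore suffices to prove that $R_\psi$ is $N$-null on $I'$.

A change of variables shows that the derivatives of $R_\psi$ along $\partial_t+\partial_u$ and $t\partial_t+u\partial_u$ have the same form, with other functions $\psi$.
In the coordinates $x=(t+u)/2$ and $h=u-t$, these vector fields are $\partial_x$ and $x\partial_x+h\partial_h$.
In particular, $R_\psi(t,t)$ is smooth.
From now on, let $R$ denote $R_\psi$ minus the $N$-null kernel $\{R_\psi(t,t)+R_\psi(u,u)\}/2$, and put
\[
F(x,h):=R(x-h/2,x+h/2),\qquad h\geq 0.
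\]
Let $\cA^a$ be the class of functions $F$ that are smooth for $h>0$ and satisfy, for all integers $k,l\geq 0$,
\[
\partial_x^k(h\partial_h)^lF=O(h^a)\quad\text{as }h\downarrow 0,
\]
locally uniformly in $x\in I'$.
We have arranged that $F$ is continuous, that $F(x,0)=0$, and that $F\in\cA^0$.

\emph{Step 2: raising the order of vanishing.}
Suppose that $F\in\cA^a$ with $a\geq 0$, and let $a'\in(a,a+1)$ be a noninteger.
We claim that $F\in\cA^{a'}$ after subtraction of a smooth symmetric $N$-null kernel that vanishes on the diagonal.
No subtraction is needed unless $[a,a')$ contains one of $2,4,\ldots,2N-2$.

Equation \eqref{eq:zero} reads
\[
\sum_{j<k}\alpha_j\alpha_k
F\Bigl(x+\frac{p_j+p_k}2\tau,(p_k-p_j)\tau\Bigr)=0.
\]
For constants $c\in\R$ and $d>0$, the difference $F(x+c\tau,d\tau)-F(x,d\tau)$ equals
\[
c\tau\int_0^1\partial_xF(x+\theta c\tau,d\tau)\,d\theta,
\]
which lies in $\cA^{a+1}$ as a function of $(x,\tau)$.
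Consequently,
\begin{equation}\label{eq:frozen}
\sum_{j<k}\alpha_j\alpha_kF\bigl(x,(p_k-p_j)\tau\bigr)\in\cA^{a+1},\quad w\in\cF.
\end{equation}

Restrict $x$ to a compact interval.
Let $\chi$ be a smooth cutoff with small support, equal to one near zero, and define
\[
G(x,s):=\int_0^\infty\chi(h)F(x,h)h^{-1-s}dh,\qquad \re s<a.
\]
Replace $F$ by $\chi F$ in \eqref{eq:frozen}, which changes nothing for small $\tau$, and integrate against $\tau^{-1-s}$.
The result is $D_w(s)G(x,s)$.
Hence this product extends holomorphically to $\re s<a+1$.
Integration by parts shows that it decays faster than every power of $|\im s|$ in closed substrips, and so do its $x$-derivatives.

It follows that $G$ extends meromorphically to $\re s<a+1$, and that each pole is a common zero of the symbols with $\re s\geq a$.
There is no pole $s_0$ on the imaginary axis.
Indeed, $F(x,h)\to0$ as $h\downarrow0$, and therefore $\epsilon G(x,s_0-\epsilon)\to0$ as $\epsilon\downarrow0$.
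By hypothesis, the poles thus lie in $\{2,4,\ldots,2N-2\}$.
They are simple by Lemma~\ref{lem:symbol}(a) applied to $w_0$.
Away from them, $G$ is smooth in $x$ by Cauchy's formula.

Apply Lemma~\ref{lem:symbol}(b) to $w_0$ with $\eta<a+1-a'$.
By the maximum principle on the resulting circles, $G$ and its $x$-derivatives decay rapidly in $a-1\leq\re s\leq a'$.
We may therefore move the contour in
\[
\chi(h)F(x,h)=\frac1{2\pi i}\int_{\re s=a-1}G(x,s)h^sds
\]
to $\re s=a'$.
The new integral satisfies the bounds that define $\cA^{a'}$.
If $[a,a')$ contains none of the possible poles, the claim follows.
Otherwise it contains exactly one, say $2j$ with $1\leq j<N$, and
\[
F(x,h)-g(x)h^{2j}\in\cA^{a'}
\]
for a smooth function $g$.
This relation determines $g$ uniquely, so $g$ is defined on all of $I'$.

With $B$ denoting the beta function, put
\begin{equation}\label{eq:T}
T(t,u):=\frac{u-t}{B(j,j)}\int_t^u\{(u-v)(v-t)\}^{j-1}g(v)\,dv.
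\end{equation}
This kernel is smooth and symmetric.
Splitting the integral at a fixed point writes $T$ as a polynomial in $t$ with coefficients depending on $u$, plus a polynomial in $u$ with coefficients depending on $t$.
Both have degree at most $j<N$, so $T$ is $N$-null.
In the coordinates $(x,h)$, it equals
\[
\frac{h^{2j}}{B(j,j)}\int_0^1\{\theta(1-\theta)\}^{j-1}
g\bigl(x+(\theta-\tfrac12)h\bigr)d\theta.
\]
This differs from $g(x)h^{2j}$ by an element of $\cA^{2j+1}\subset\cA^{a'}$.
Subtracting $T$ proves the claim.

Apply the claim along $a=0,\frac14,\frac34,\frac54,\ldots$.
After at most $N-1$ subtractions, $F$ belongs to $\cA^a$ for every $a$.

\emph{Step 3: propagation from the diagonal.}
Fix a compact interval $J\subset I'$, and let $\phi(h)$ be the maximum of $|R(t,u)|$ over $t,u\in J$ with $|t-u|\leq h$.
By Step 2, $\phi(h)=O(h^a)$ as $h\downarrow 0$ for every $a$.
Given $t<u$ in $J$, apply \eqref{eq:zero} to the copy of $w_0$ whose extreme nodes are $t$ and $u$.
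This expresses $R(t,u)$ as a fixed linear combination of values of $R$ at pairs in $[t,u]$.
These pairs are at distance at most $\lambda(u-t)$, where $\lambda\in(0,1)$ depends only on $w_0$.
Hence, with a fixed constant $C_0$,
\[
\phi(h)\leq C_0\phi(\lambda h)\leq\cdots\leq C_0^k\phi(\lambda^kh).
\]
Choosing $a$ with $C_0\lambda^a<1$ and letting $k\to\infty$ gives $\phi=0$.
Thus $R_\psi$ is the sum of the $N$-null kernels that we subtracted.
\end{IEEEproof}
\medskip

The clocks in the necessity proof are stationary.
Theorem~\ref{thm:crit} therefore shows that a family which separates stationary clocks on every interval also separates nonstationary ones.

\section{Complete Families of Variances}\label{sec:fam}

\subsection{Least Number of Variances}

\begin{theorem}\label{thm:two}
Let $N\geq 2$.

(a) No single aggregation of order $N$ is complete.

(b) There is a complete pair of aggregations of order $N$ with integer nodes $p_j$.

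(c) For all but countably many $\theta>N-1$, the pair consisting of $\sigma_N^2$ and the dead-time variance $\E[\{\triangle_{\theta\tau}\triangle_\tau^{N-1}y(t)\}^2]$ is complete.
\end{theorem}

\begin{IEEEproof}
(a) Combine Theorem~\ref{thm:crit} with Lemma~\ref{lem:symbol}(c).

(b) Let $r\geq2$ be an even integer and put $k_i:=r^{i-1}$ for $1\leq i\leq N$.
Let $U(\omega)$, $\omega\geq0$, be the function with Laplace transform
\[
\Phi(z):=\frac1z\prod_{i=1}^N\frac1{z^2+k_i^2}.
\]
Partial fractions give $U(\omega)=\sum_ib_i(1-\cos k_i\omega)$ with real $b_i\neq0$.
The behavior of $\Phi$ at infinity gives $U(\omega)\sim\omega^{2N}/(2N)!$ at the origin.

To see that $U\geq0$, put $e_i:=e^{-\pi z/k_i}$ and factor
\[
\Phi(z)=\frac1{1-e_1^2}\cdot\frac{1-e_N}{z}
\prod_{i=1}^N\frac{1+e_i}{z^2+k_i^2}
\prod_{i=1}^{N-1}\frac{1-e_i}{1-e_{i+1}^2}.
\]
Every factor is the Laplace transform of a positive measure.
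The first is a geometric series, and the second comes from the indicator of $[0,\pi/k_N]$.
The factors in the first product come from $k_i^{-1}\sin k_i\omega$ on $[0,\pi/k_i]$.
Those in the second product are finite geometric sums, because $e_i=e_{i+1}^r$ and $r$ is even.
Hence $U\geq0$.

By the Fej\'er--Riesz theorem, $U=|\hat w|^2$ for a real measure $w$ on $\{0,1,\ldots,r^{N-1}\}$.
The behavior of $U$ at the origin shows that $w$ has order $N$.
By \eqref{eq:what}, its symbol is $-\frac12\sum_ib_ik_i^s$, a polynomial of degree $N-1$ in $r^s$.
Lemma~\ref{lem:symbol}(a) identifies its roots, so that $D_w$ is a nonzero multiple of
\[
\prod_{j=1}^{N-1}(r^s-r^{2j}),
\]
the polynomial familiar from Richardson extrapolation.

Take the two aggregations with $r=2$ and $r=6$.
A common zero satisfies $2^s=2^{2j}$ and $6^s=6^{2j'}$.
Absolute values give $j=j'$, and then $s=2j$ because $\log6/\log2$ is irrational.
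Theorem~\ref{thm:crit} applies.

(c) The symbol of the dead-time variance is
\[
2D_{N-1}(s)-\sum_{|d|\leq N-1}(-1)^d\binom{2N-2}{N-1+d}(\theta+d)^s.
\]
For fixed nonreal $s$, it is analytic in $\theta>N-1$.
It is not identically zero, because the term $(\theta-N+1)^s$ is the only one that does not extend analytically across $\theta=N-1$.
Thus each of the countably many nonreal zeros of $D_N$ excludes only countably many $\theta$.
For all other $\theta$, Lemma~\ref{lem:symbol}(a) and Theorem~\ref{thm:crit} give completeness.
\end{IEEEproof}
\medskip

The least size of a complete family with least order $N\geq2$ is therefore exactly two.

\subsection{Higher-Order Allan Variances}

We now allow only the variances $\sigma_M^2$.
The following elementary fact is used twice.

\begin{lemma}\label{lem:interp}
Let $L\geq N$, and let $f:\{0,\ldots,L\}\to\mathbb C$ satisfy $f(0)=0$ and
\[
\sum_{d=1}^M(-1)^d\binom{2M}{M+d}f(d)=0,\qquad N\leq M\leq L.
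\]
Then $f(k)=P(k^2)$ for $0\leq k\leq L$, where $P$ is a polynomial of degree less than $N$.
\end{lemma}

\begin{IEEEproof}
Choose $P$ to match $f$ at $k=0,\ldots,N-1$.
The function $P(k^2)$ satisfies the same equations, since its central difference of order $2M$ vanishes.
The equation with index $M$ determines $f(M)$ from the preceding values, so the claim follows by induction.
\end{IEEEproof}
\medskip

Schanuel's conjecture states that, if $z_1,\ldots,z_k\in\mathbb C$ are linearly independent over $\mathbb Q$, then the field generated by all $z_i$ and $e^{z_i}$ has transcendence degree at least $k$ over $\mathbb Q$.
Its use for common zeros of exponential polynomials is a known idea; see \cite{daquino}.

\begin{theorem}\label{thm:orders}
Let $\cN$ be a set of integers with least element $N\geq2$.
The family $\{\sigma_M^2:M\in\cN\}$ is complete in each of the following cases.

(a) The set $\cN$ contains $N,\ldots,L$, where $L:=\max\{3,2N-2\}$.
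In particular, $\{\sigma_2^2,\sigma_3^2\}$ and $\{\sigma_3^2,\sigma_4^2\}$ are complete.

(b) The set $\cN$ is infinite.

(c) The set $\cN$ has at least two elements, and Schanuel's conjecture holds.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:crit} and Lemma~\ref{lem:symbol}(a), it suffices to exclude a nonreal common zero $s$ with $\re s>0$.
Suppose that $s$ is one.

(a) Lemma~\ref{lem:interp} gives $k^s=P(k^2)$ for $0\leq k\leq L$.
The polynomial $P(4z)-2^sP(z)$ has degree less than $N$ and vanishes at the $N$ points $0,1,4,\ldots,(N-1)^2$.
It is therefore zero, which forces $P$ to be a monomial.
As $P(1)=1$, we have $P(z)=z^j$.
Then $2^s=2^{2j}$ and $3^s=3^{2j}$, so $s=2j$ is real, a contradiction.

(b) For $2M>\re s$, the integral in \eqref{eq:mellin} belonging to $D_M$ equals
\[
\int_0^{2\pi}\Bigl(2\sin\frac\omega2\Bigr)^{2M}
\sum_{k=0}^\infty(\omega+2\pi k)^{-1-s}\,d\omega.
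\]
Divide by the integral of the weight $(2\sin(\omega/2))^{2M}$.
The normalized weight concentrates at $\pi$, and the contribution from a neighborhood of zero is exponentially small.
As $M\to\infty$, the quotient tends to
\[
\pi^{-1-s}(1-2^{-1-s})\zeta(1+s),
\]
which is nonzero by the Euler product.
Thus $D_M(s)\neq0$ for all large $M$, a contradiction.

(c) Take $M\in\cN$ with $M>N$, and let $r$ be the number of primes $p\leq M$.
Substituting $X_p$ for $p^s$ turns $D_N$ and $D_M$ into polynomials $P_N$ and $P_M$ over $\mathbb Q$ in $r$ variables.
By Bertrand's postulate, there is a prime $p\in(M/2,M]$.
Then $P_M$ is a nonzero constant times $X_p$ plus a polynomial in the other variables, so it is irreducible.
If each $X_p$ is given weight $\log p$, then $P_M$ and $P_N$ have weighted degrees $\log M$ and $\log N$.
Hence $P_M$ does not divide $P_N$.

It follows that the numbers $p^s$ generate a field of transcendence degree at most $r-2$.
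Adjoining $s$ and all $\log p$ raises this to at most $2r-1$.
However, the $2r$ numbers $\log p$ and $s\log p$ are linearly independent over $\mathbb Q$, because $s$ is not real.
This contradicts the conjecture.
\end{IEEEproof}
\medskip

We can now state converses to the results of \cite{ishizaki} that assume no model.

\begin{corollary}\label{cor:conv}
Let $N\geq2$ and $L=\max\{3,2N-2\}$.

(a) A clock is $N$-stationary if and only if $\sigma_N^2,\ldots,\sigma_L^2$ are all independent of $t$.

(b) Let $n\leq N$.
A centered Gaussian clock has the same variances $\sigma_N^2,\ldots,\sigma_L^2$ as the model \eqref{eq:std} if and only if the two have the same law after subtraction of their interpolating polynomials at $N$ fixed times.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:orders}(a), two clocks share these variances exactly when they are $N$-equivalent.
For (a), compare $y$ with $y(\cdot+a)$.
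For (b), compare $y$ with \eqref{eq:std}, whose mean is removed by the interpolation.
\end{IEEEproof}
\medskip

\subsection{Sampled Clocks}

The proof of Theorem~\ref{thm:crit} uses arbitrarily short averaging times, whereas measurements provide only multiples of a sampling period.
Under stationarity, these multiples suffice.
We take the sampling period as the unit of time.

\begin{theorem}\label{thm:sampled}
Let $N\geq2$ and $L=\max\{3,2N-2\}$.
Among square-integrable sequences $y[k]$, $k\in\mathbb Z$, for which
\[
\E\bigl[\triangle_1^Ny[k]\,\triangle_1^Ny[l]\bigr]=\rho(k-l)
\]
depends only on $k-l$, the function $\rho$ is determined by the values $\sigma_M^2(m)$ for $N\leq M\leq L$ and $m=1,2,\ldots$.
\end{theorem}

\begin{IEEEproof}
Let $\rho$ now be the difference of the functions belonging to two sequences with the same variances.
It is bounded and even.
Solving recursively, we find an even function $K$ on $\mathbb Z$ with $K(0)=0$ and
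\begin{equation}\label{eq:Krho}
\sum_{|d|\leq N}(-1)^d\binom{2N}{N+d}K(k+d)=\rho(k).
\end{equation}
For $M\geq N$, the operator $\triangle_m^M$ is a linear combination of shifts of $\triangle_1^N$.
The difference of the two variances can therefore be computed from the kernel $K(k-l)$.
Thus Lemma~\ref{lem:interp} applies to $k\mapsto K(km)$ and gives
\begin{equation}\label{eq:aj}
K(km)=\sum_{j=1}^{N-1}a_j(m)k^{2j},\qquad 0\leq k\leq L.
\end{equation}

Computing $K(2km)$ in two ways for $k\leq N-1$ yields $a_j(2m)=4^ja_j(m)$.
Computing $K(3\cdot2^im)$ in two ways then yields
\[
\sum_{j=1}^{N-1}4^{ij}\{a_j(3m)-9^ja_j(m)\}=0,\qquad i\geq0,
\]
so that $a_j(3m)=9^ja_j(m)$.

Fix $j$ and put $b_r:=\triangle_1^ra_j$.
By \eqref{eq:aj}, $a_j(m)$ is a fixed linear combination of the values $K(km)$ with $k<N$.
Hence $b_{2N}$ is bounded by \eqref{eq:Krho}, and in particular $b_{2N}(m)=O(m^{2j-3/2})$.
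Suppose that $b_{r+1}(m)=O(m^{2j-3/2})$.
We have $4^jb_r(m)=(\triangle_2^ra_j)(2m)$ and $\triangle_2^r=(2+\triangle_1)^r\triangle_1^r$.
Therefore, for $m'\in\{2m,2m+1\}$,
\[
b_r(m')=2^{2j-r}b_r(m)+O(m^{2j-3/2}).
\]
Iterating over dyadic ranges gives $b_r(m)=O(m^{2j-3/2})$ if $r\geq2$, and $b_1(m)=O(m^{2j-1})$ if $r=1$.
By downward induction, the last bound holds.

It follows that $c(m):=a_j(m)/m^{2j}$ satisfies $c(m+1)-c(m)=O(1/m)$, and hence
\[
|c(m)-c(m')|\leq C|\log(m/m')|.
\]
Moreover, $c(2^km)=c(m)$ and $c(3^l)=c(1)$.
The ratio $2^km/3^l$ can be made arbitrarily close to one, so $c$ is constant.
Thus $K$ is a polynomial of degree at most $2N-2$, and \eqref{eq:Krho} gives $\rho=0$.
\end{IEEEproof}
\medskip

\section{Ambiguity of a Single Order}\label{sec:amb}

Theorem~\ref{thm:two}(a) says that one variance confuses some pair of clocks.
We now show that it confuses the standard model with clocks of a very different kind.
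Throughout this section, $N\geq n\geq2$.
The perturbations are built from nonreal zeros of $D_N$.
For $N=2$, the stationary ones are the log-periodic perturbations of \cite{greenhall}.

\subsection{A Perfectly Predictable Clock}

Let $\Lambda$ be the set of numbers $2-s$, where $s$ is a nonreal zero of $D_N$ with $|\re s-2|<1/2$.
The next lemma is a perturbation argument of the kind used for nonharmonic Fourier series \cite{duffin}.

\begin{lemma}\label{lem:ext}
There are $\delta>0$ and $C$ such that every $C^1$ function $g$ with compact support in $(-\delta,\delta)$ can be written as
\[
g(v)=\sum_{k\in\mathbb Z}a_ke^{\lambda_kv},\qquad |v|\leq\delta,
\]
with $\lambda_k\in\Lambda$ and $\sum_k|a_k|\leq C\sup|g'|$.
\end{lemma}

\begin{IEEEproof}
With $L_0$ as in Lemma~\ref{lem:symbol}(c), choose $\delta$ such that $e^{L_0\delta}\leq3/2$, and put $\ell:=\pi/(2\delta)$.
Choose $\lambda_k\in\Lambda$ with $|\lambda_k-ik\ell|\leq L_0$.
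Let $A$ be the Banach algebra of $4\delta$-periodic functions with absolutely summable Fourier coefficients.
The triangular wave $\vartheta$ of period $4\delta$ with $\vartheta(v)=v$ on $[-\delta,\delta]$ has norm $\delta$ in $A$.
Hence the map from $\ell^1(\mathbb Z)$ to $A$ given by
\[
(a_k)\mapsto\sum_ka_ke^{ik\ell v}e^{(\lambda_k-ik\ell)\vartheta(v)}
\]
differs in norm from the Fourier isometry by at most $e^{L_0\delta}-1\leq1/2$.
It is therefore invertible, with inverse of norm at most two.
Apply the inverse to the periodic extension of $g$, whose norm in $A$ is at most $C\sup|g'|$.
\end{IEEEproof}
\medskip

\begin{theorem}\label{thm:pred}
Let $N\geq n\geq2$, and consider the model \eqref{eq:std} with any nonzero $q_1,\ldots,q_n$.
There is a centered Gaussian $n$-stationary clock $\tilde y$ on $\R$ that has the same $\sigma_N^2(\tau;t)$ for all $\tau$ and $t$, and such that every $\tilde y(t)$ lies in the mean-square closed linear span of $\{\tilde y(u):u\leq0\}$.
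\end{theorem}

\begin{IEEEproof}
We open a gap in the spectrum without changing $\sigma_N^2$.
Put
\[
Z(u):=e^{3u}S(e^u)=\sum_{i=1}^nq_i^2e^{(3-2i)u},
\]
which is at least a positive multiple of $e^{|u|}$.
Choose $\beta+i\gamma\in\Lambda$, so that $|\beta|<1/2$.
The function $Z(u)e^{-\beta u}$ is strictly convex and tends to infinity at both ends.
Let $u_0$ be its minimizer and $a$ its minimum.
Then
\[
Z_0(u):=Z(u)-ae^{\beta u}\cos\gamma(u-u_0)
\]
is nonnegative and vanishes only at $u_0$.
With $\delta$ as in Lemma~\ref{lem:ext}, there is $c>0$ such that
\begin{equation}\label{eq:Z0}
Z_0(u_0+v)\geq ce^{|v|/2},\qquad |v|\geq\delta.
\end{equation}

Let $\chi$ be smooth, with $0\leq\chi\leq1$, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$.
For $0<\epsilon<\delta$, put $g(v):=Z_0(u_0+v)\chi(v/\epsilon)$.
Since $Z_0(u_0)=Z_0'(u_0)=0$, we have $\sup|g'|=O(\epsilon)$.
With the coefficients given by Lemma~\ref{lem:ext}, define
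\[
\tilde Z(u_0+v):=Z_0(u_0+v)-\re\sum_ka_ke^{\lambda_kv},\qquad v\in\R.
\]
For $|v|\leq\delta$, this equals $Z_0(u_0+v)\{1-\chi(v/\epsilon)\}$.
For all $v$, the sum is at most $C\epsilon e^{|v|/2}$ in absolute value.
By \eqref{eq:Z0}, a small $\epsilon$ gives $0\leq\tilde Z\leq CZ$ on $\R$, and $\tilde Z$ vanishes near $u_0$.

Put $\tilde S(\omega):=|\omega|^{-3}\tilde Z(\log|\omega|)$.
Let $\tilde y$ realize the form \eqref{eq:S} with $\tilde S$ in place of $S$, using nodes $t_i\leq0$ in \eqref{eq:et}.
This clock is $n$-stationary.
For $\omega>0$, we have by construction
\[
S(\omega)-\tilde S(\omega)=\re\sum_kb_k\omega^{-1-s_k},\qquad \sum_k|b_k|<\infty,
\]
where the $s_k$ are nonreal zeros of $D_N$ with $3/2<\re s_k<5/2$.
Let $w$ be the $N$th difference.
Then $J_w(s_k)=0$ by \eqref{eq:mellin}.
By absolute convergence, the two variances $V_w$ differ by
\[
\frac1\pi\re\sum_kb_k\tau^{s_k}J_w(s_k)=0.
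\]

That a spectral gap implies predictability is classical \cite{dym}, and the argument is short.
Suppose that $f\in L^2(\tilde S)$ is orthogonal to $e^{i\omega u}(e^{i\omega}-1)^n$ for all $u\leq-n$.
Then $\bar f(\omega)(e^{i\omega}-1)^n\tilde S(\omega)$ is integrable, and its Fourier transform vanishes on a half-line.
Up to a unimodular factor, it belongs to the Hardy space $H^1$ of a half-plane.
It vanishes on an interval, so it is zero, and $f=0$ in $L^2(\tilde S)$.
Hence the span of these functions is dense, and in particular its closure contains $\hat\nu_t$.
This says that $\tilde y(t)=\tilde y(\nu_t)$ is a mean-square limit of linear combinations of $\triangle_1^n\tilde y(u)$ with $u\leq-n$.
\end{IEEEproof}
\medskip

For the model \eqref{eq:std}, every prediction of $y(t)$ from the readings up to time zero has mean squared error at least $q_1^2t$, because $W_1(t)$ is independent of that past and of the other noises.
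For $\tilde y$ the least error is zero.
The curve $\sigma_N^2$ cannot tell the two apart.

\subsection{A Nonstationary Clock}

\begin{theorem}\label{thm:nonstat}
Let $N\geq n\geq2$, and consider the model \eqref{eq:std} with any nonzero $q_1,\ldots,q_n$.
On every bounded open interval $I$, there is a centered Gaussian clock that has the same time-independent $\sigma_N^2$ but is not $N$-stationary.
If $N=n=2$, this also holds for $I=\R$.
\end{theorem}

\begin{IEEEproof}
It suffices to find a symmetric kernel $R$ with three properties:
\begin{itemize}
\item[(i)] $R$ satisfies \eqref{eq:zero} for the $N$th difference;
\item[(ii)] $|R(\mu,\mu)|\leq C\|\mu\|_S^2$ for $\mu\in\cM_n(I)$;
\item[(iii)] $R(t+a,u+a)-R(t,u)$ is not $N$-null for some $a$.
\end{itemize}
Indeed, for small $\epsilon>0$ the form $\|\mu\|_S^2+\epsilon R(\mu,\mu)$ then satisfies \eqref{eq:Q}, and the clock that realizes it has the stated properties.

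Let $I$ be bounded.
Take a nonreal zero $s$ of $D_N$ with $\re s>3/2$, and put
\[
K(h):=\re|h|^s,\qquad R(t,u):=(t+u)K(t-u).
\]
Averaging the terms $(j,k)$ and $(N-j,N-k)$ gives
\[
R(w_{t,\tau},w_{t,\tau})=2(2t+N\tau)\re\{\tau^sD_N(s)\}=0,
\]
which is (i).
On $I\times I$, we may replace $K$ by its product with a smooth cutoff.
The Fourier transform of this product is $O((1+\omega^2)^{-1})$.
In terms of the Sobolev norm of $H^{-1}(\R)$, we obtain
\[
|R(\mu,\mu)|\leq C\|t\mu\|_{H^{-1}}\|\mu\|_{H^{-1}}\leq C\|\mu\|_{H^{-1}}^2,
\]
because $t$ agrees on $I$ with a smooth compactly supported function.
Since $S\geq q_1^2\omega^{-2}$, this gives (ii).
The difference in (iii) is $2aK(t-u)$.
For small $a\neq0$, it is not $N$-null, as shown in the proof of Theorem~\ref{thm:crit}.

Now let $N=n=2$ and $I=\R$.
With $\kappa(0):=0$, put
\begin{gather*}
\kappa(h):=h\cos(2\pi\log_2|h|),\\
R(t,u):=(\sin t-\sin u)\,\kappa(t-u).
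\end{gather*}
The kernel $(\sin t-\sin u)(t-u)$ is $2$-null and vanishes on the diagonal.
The cosine factor takes the same value at the distances $\tau$ and $2\tau$.
This gives (i).

Away from the origin, the Fourier transform of $\kappa$ is bounded by $C\omega^{-2}$, by homogeneity.
For $\mu\in\cM_2(\R)$, the function $\kappa*\mu$ is $O(1/|t|)$ at infinity, and hence square integrable.
Its Fourier transform is therefore a function bounded by $C\omega^{-2}|\hat\mu(\omega)|$.
Since $R(\mu,\mu)=2\int\sin t\,(\kappa*\mu)(t)\,d\mu(t)$, we obtain
\[
|R(\mu,\mu)|\leq C\sum_\pm\int_\R\omega^{-2}|\hat\mu(\omega)||\hat\mu(\omega\pm1)|\,d\omega.
\]
For $S=q_1^2\omega^{-2}+q_2^2\omega^{-4}$, we have $\omega^{-4}\leq CS(\omega)S(\omega\pm1)$.
The Cauchy--Schwarz inequality now gives (ii).

Finally, the shift $a=\pi$ changes the sign of $R$, so (iii) holds if $R$ is not $2$-null.
In the coordinates $(x,h)$, we have $R=2\cos x\sin(h/2)\kappa(h)$ and $\partial_t\partial_u=\frac14\partial_x^2-\partial_h^2$.
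As $h\downarrow0$,
\[
\partial_t^2\partial_u^2R=\cos x\,\frac{d^4}{dh^4}\{h\kappa(h)\}+O(1),
\]
which is unbounded.
By \eqref{eq:nulltest}, $R$ is not $2$-null.
\end{IEEEproof}
\medskip

These clocks explain why the ambiguity does not appear in \cite{ishizaki}.
Suppose that two kernels are smooth on $\{t\leq u\}$ up to the diagonal, as they are for linear state-space models with smooth coefficients, and that they give the same $\sigma_N^2$.
Remove the diagonal values of their difference as in Step 1.
Its first nonzero Taylor term $g(x)h^i$ must then satisfy $D_N(i)=0$.
By Lemma~\ref{lem:symbol}(a), every such term can be removed by \eqref{eq:T}, and Step 3 shows that the clocks are $N$-equivalent.
One order thus identifies a clock \emph{within} this class, but cannot confirm that the clock belongs to it.

\subsection{Example}

The symbols of the Allan and Hadamard variances are
\[
D_2(s)=2^s-4,\qquad D_3(s)=-3^s+6\cdot2^s-15.
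\]
Each has infinitely many zeros, but their only common zero is $s=2$.
For a clock whose kernel equals $K(t-u)$ up to a $2$-null kernel, with $K(0)=0$, the recovery can be seen directly.
Writing $k(\tau):=K(\tau)/\tau^2$, we have
\begin{align*}
k(2\tau)-k(\tau)&=\tfrac14\sigma_2^2(\tau),\\
k(3\tau)-k(\tau)&=\tfrac13\{2\sigma_2^2(\tau)-\sigma_3^2(\tau)\}.
\end{align*}
The first equation leaves a periodic function of $\log_2\tau$ undetermined, which is the ambiguity of \cite{greenhall}.
The two equations together determine $k(2^a3^b)-k(1)$ for all integers $a,b$.
These points are dense in $(0,\infty)$, so continuity determines $K$ up to a multiple of $\tau^2$, and that multiple is $2$-null.

\section{Concluding Remarks}\label{sec:conc}

We have characterized the families of variances that determine the second moments of a mean-square continuous clock up to polynomial drift.
At every order $N\geq2$, two variances are necessary, and two suitably chosen ones are sufficient.
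The Allan and Hadamard variances together characterize both weak stationarity of second differences and, among centered Gaussian clocks, the second-order clock model.
The Allan variance alone does neither.

Three questions remain.
For a general pair of orders, in particular when both are at least four, we have proved completeness only under Schanuel's conjecture.
By Theorem~\ref{thm:crit}, an unconditional proof would have to exclude the nonreal common zeros of two sums \eqref{eq:DN} in the right half-plane.
We also do not know whether Theorem~\ref{thm:nonstat} holds on the whole line for $N\geq3$.
Finally, all results concern exact ensemble variances, and the accuracy of recovery from a finite record has not been studied here.

\begin{thebibliography}{99}

\bibitem{lindsey}
W.~C. Lindsey and C.~M. Chie, ``Theory of oscillator instability based upon structure functions,'' \emph{Proc. IEEE}, vol.~64, 1976.

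\bibitem{zucca}
C.~Zucca and P.~Tavella, ``The clock model and its relationship with the Allan and related variances,'' \emph{IEEE Trans. Ultrason. Ferroelectr. Freq. Control}, vol.~52, 2005.

\bibitem{ishizaki}
T.~Ishizaki, T.~Ichimura, T.~Kawaguchi, Y.~Yano, and Y.~Hanado, ``Higher-order Allan variance for atomic clocks of arbitrary order: Mathematical foundation,'' arXiv:2302.05556, 2023.

\bibitem{vns}
J.~von Neumann and I.~J. Schoenberg, ``Fourier integrals and metric geometry,'' \emph{Trans. Amer. Math. Soc.}, vol.~50, 1941.

\bibitem{greenhall}
C.~A. Greenhall, ``Spectral ambiguity of Allan variance,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~47, no.~3, pp.~623--627, 1998.

\bibitem{guerrier}
S.~Guerrier and R.~Molinari, ``On the identifiability of latent models for dependent data,'' arXiv:1607.05884, 2016.

\bibitem{galleani}
L.~Galleani and P.~Tavella, ``The dynamic Allan variance,'' \emph{IEEE Trans. Ultrason. Ferroelectr. Freq. Control}, vol.~56, 2009.

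\bibitem{xu}
H.~Xu, S.~Guerrier, R.~Molinari, and Y.~Zhang, ``A study of the Allan variance for constant-mean non-stationary processes,'' arXiv:1702.07795, 2017.

\bibitem{matheron}
G.~Matheron, ``The intrinsic random functions and their applications,'' \emph{Adv. Appl. Probab.}, vol.~5, 1973.

\bibitem{chiles}
J.-P. Chil\`es and P.~Delfiner, \emph{Geostatistics: Modeling Spatial Uncertainty}, 2nd ed. Wiley, 2012.

\bibitem{kondratev}
V.~A. Kondrat'ev, ``Boundary value problems for elliptic equations in domains with conical or angular points,'' \emph{Trudy Moskov. Mat. Obshch.}, vol.~16, 1967.

\bibitem{daquino}
P.~D'Aquino, A.~Macintyre, and G.~Terzo, ``From Schanuel's conjecture to Shapiro's conjecture,'' \emph{Comment. Math. Helv.}, vol.~89, 2014.

\bibitem{duffin}
R.~J. Duffin and A.~C. Schaeffer, ``A class of nonharmonic Fourier series,'' \emph{Trans. Amer. Math. Soc.}, vol.~72, 1952.

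\bibitem{dym}
H.~Dym and H.~P. McKean, \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.

\end{thebibliography}

\end{document}
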